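# A Sharp Threshold for Structural Balance When Opinions and Social Ties Co-evolve at Unequal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Luo and Gao studied opinions $V$ and social ties $W$ that co-evolve on the complete graph by $V'=WV$, $W'=VV^T$. They showed that, generically, either the network reaches structural balance or all opinions tend to zero. In their model every tie adapts at the same rate. We determine exactly how far this assumption can be relaxed. Give each tie its own constant rate, $w_{ij}'=b_{ij}v_iv_j$ with $1\le b_{ij}\le\kappa$.

- If $\kappa\le4$, the dichotomy holds outside a nowhere dense set of initial values. This is true for every number of agents and every such rate matrix, symmetric or not.
- If $\kappa>4$, a single fast tie can prevent balance on an open set of initial values, although all opinions diverge.

The transition is also computational. For initial values in which opinions outweigh ties, balance is always reached when $\kappa\le4$. For every $\kappa>4$ there is a fixed asymmetric rate matrix for which it is undecidable whether such an initial value leads to balance. As a consequence, balance is undecidable for the original equal-rate rule on a fixed directed graph.

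## 1 Introduction

A network of friendly and hostile ties is structurally balanced if the product of the ties around every triangle is positive. A balanced complete network splits into at most two camps [1]. A dynamical explanation of this pattern should not depend on everyone behaving identically, since some people revise their relationships much faster than others.

Wang, Luo and Gao [2] gave an explanation in which nobody inspects triangles. Opinions follow a weighted sum of other opinions, and a tie grows when its two ends agree. Their main result [2, Theorem 4.1] concerns generic initial values with symmetric ties. It says that either the opinions vanish, or the network becomes balanced and $V/|V|$ converges.

They observe that a common adaptation rate can be scaled away. Unequal rates cannot. They destroy the orthogonal invariance and the matrix Riccati equation on which the analysis rests. We ask how much inequality the theorem can tolerate.

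### 1.1 Our Contribution

We consider $n$ agents on the complete graph with self-appraisals, evolving by

$$v_i'=\sum_{j=1}^n w_{ij}v_j,\qquad w_{ij}'=b_{ij}v_iv_j,\qquad 1\le b_{ij}\le\kappa. \tag{1}$$

The model of [2] is the case $\kappa=1$. Call an initial value *opinion-dominated* if $v_i(0)^2>\sum_jw_{ij}(0)^2$ for every $i$. Our results are as follows.

1. **Balance survives up to $\kappa=4$** (Theorem 4.1). Outside a nowhere dense set of initial values, either $V\to0$ or balance is reached. Every opinion-dominated initial value leads to balance.
2. **The constant 4 is optimal** (Theorem 5.1). For every $\kappa>4$ and $n\ge3$, one fast self-appraisal can freeze any sign pattern among the other agents, on an open set of initial values.
3. **Above 4, balance is undecidable** (Theorem 5.2). For every $\kappa>4$ there is a fixed asymmetric rate matrix for which no algorithm decides balance from a rational opinion-dominated initial value.
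4. **Two further limits** (Corollary 5.4). With asymmetric rates, convergence of $V/|V|$ can fail on an open set for every $\kappa>1$. With equal rates, balance is undecidable on a fixed directed graph. Directional ties are listed as an open problem in [2, Section 6].

The following heuristic explains the number 4. If agent $k$ dominates near the blow-up time $T$, then $v_i$ grows like $(T-t)^{-\sqrt{b_{ik}/b_{kk}}}$. The tie between two slow agents therefore changes by about $\int(T-t)^{-2/\sqrt\kappa}\,dt$, which is infinite exactly when $\kappa\le4$.

The difficulty is to show that nothing worse can happen. By item 4 there need not be a limiting profile to linearize around. We use instead a barrier built from a fictitious slowest agent.

## 2 Related Work

### 2.1 Structural Balance Dynamics

Marvel et al. [3] analyzed $W'=W^2$ for symmetric $W$. Traag et al. [4] showed that, for non-symmetric matrices, this equation typically does not produce balance while $W'=WW^T$ does. Both models, like [2], use a single rate. Heterogeneous ties appear in the mean-field theory of Li and Izumida [5], which gives each link of a stochastic Heider model its own temperature. We know of no earlier analysis of (1) with unequal rates.

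The quadratic conservation law in Lemma 3.1 generalizes the diagonal of the Riccati invariant of [2]. Laws of this kind are also familiar from gradient flows in homogeneous neural networks [6].

### 2.2 Computation in Continuous Dynamics

Reduction from counter machines [7] is a standard route to undecidability. For piecewise linear flows, undecidability was proved by Asarin, Maler and Pnueli [8] and by Gamarnik and Katz [9]. Andrade, Frongillo and Piliouras [10] simulated Turing machines on an invariant submanifold of replicator dynamics.

Our construction follows this tradition. It also uses an idea from the study of heteroclinic cycles [11, 12]: while one component dominates, the logarithms of all components move almost linearly. What is new here is that the simulation runs inside (1), on open sets of initial values, and controls balance as soon as $\kappa>4$.

## 3 Co-Evolution Model with Unequal Rates

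Let $[0,T)$ be the maximal interval of existence of a solution of (1). The solution *reaches balance* if $w_{ij}w_{jk}w_{ki}>0$ for all distinct $i,j,k$ and all $t$ near $T$. Norms are Euclidean, and a set subscript restricts a vector to those coordinates. The letters $c,C$ denote positive constants that may change from line to line. Put

$$u_{ij}=w_{ij}/\sqrt{b_{ij}},\qquad g_{ij}=\sqrt{b_{ij}}\,v_j,$$

and write $u_i,g_i$ for the rows. The first lemma follows by differentiation and substitution.

**Lemma 3.1.**

1. *The quantities $c_i=v_i^2-|u_i|^2$ and $w_{ij}/b_{ij}-w_{ji}/b_{ji}$ are conserved.*
2. *For signs $\epsilon_i=\pm1$, the switched variables $(\epsilon_iv_i,\ \epsilon_i\epsilon_jw_{ij})$ solve (1) and have the same triangle products.*
3. *Multiplying $V$ by $\sqrt\lambda$ divides all rates by $\lambda$. Individual susceptibilities $a_i>0$, as in $v_i'=a_i\sum_jw_{ij}v_j$, reduce to (1) with rates $a_ib_{ij}$.*

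Thus $\kappa$ simply bounds the ratio of the largest rate to the smallest. For an opinion-dominated initial value every $c_i$ is positive, so $|v_i|>|u_i|$ and $|v_i|\ge\sqrt{c_i}$ at all times.

Given $g=g_i$, the pair $(v_i,u_i)$ solves the linear system

$$x'=g\cdot u,\qquad u'=xg. \tag{2}$$

Let $\Lambda_g(t,\tau)$ be the propagator of (2) from time $\tau$ to time $t$, and let $F_g(t,\tau)$ be its top-left entry. The next two lemmas are proved in Appendix A.

**Lemma 3.2.** *Let $g(t)\in\mathbb R^d$ be continuous and nonnegative. Let $\tau\le\sigma\le t$ and $I=\int_\tau^t|g|$.*

1. *The entries of $\Lambda_g(t,\tau)$ are nonnegative and nondecreasing in $g$. Apart from the top-left entry, its first row and its first column each have norm at most $F_g(t,\tau)$. Also $F_g\ge1$ and*
$$F_g(t,\sigma)F_g(\sigma,\tau)\le F_g(t,\tau)\le2F_g(t,\sigma)F_g(\sigma,\tau).$$
2. *$\gamma e^{\gamma I}\le F_g(t,\tau)\le e^I$, where $\gamma=1/(1+\sqrt d)$.*
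3. *For $\theta>1$ we have $\log(F_{\theta g}/F_g)\ge cI-C$, with constants depending only on $\theta$ and $d$.*
4. *If a solution $Z=(x,u)$ of (2) has $x(t)=0$, then $|Z(\sigma)|\le\sqrt{2d}\,|Z(\tau)|$.*

Call agent $i$ *extreme* if $|v_i|\to\infty$ as $t\to T$. Let $L$ be the set of extreme agents, and let $Q$ be the set of remaining, *moderate*, agents.

**Lemma 3.3.** *For any $\kappa$, either $T=\infty$ and $V,V'\to0$, or $T<\infty$ and $L\ne\emptyset$. In the second case $\int_0^T|V_L|=\infty$, and $v_k,w_{kj},w_{jk}$ are bounded for all $k\in Q$ and all $j$. If $|v_i|$ is bounded away from zero near $T$, then $T<\infty$ and $i\in L$.*

## 4 Analysis of the Evolution up to the Threshold

**Theorem 4.1.** *Let $1\le b_{ij}\le4$. Every solution of (1) satisfies one of the following.*

1. *$T<\infty$, $L\neq\emptyset$, and $\operatorname{sgn}(v_iv_j)\,w_{ij}\to+\infty$ for all $i,j\in L$.*
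2. *$T=\infty$, $V\to0$ and $V'\to0$.*

*Every opinion-dominated initial value gives case 1 with $Q=\emptyset$, and hence reaches balance. The initial values that give case 1 with $Q\ne\emptyset$ are nowhere dense in $\mathbb R^n\times\mathbb R^{n\times n}$. If the rates are symmetric, this also holds within the initial values with symmetric $W(0)$.*

Suppose $T<\infty$. After switching, we may assume $v_i\ge1$ near $T$ for all $i\in L$. Put

$$\rho=|V_L|,\qquad y(t,\tau)=F_{V_L}(t,\tau).$$

So $y$ is the growth of a fictitious agent who follows the extreme agents at the slowest rate and influences nobody. The key estimate says that every extreme opinion grows at least like $y$ and at most like $y^2$.

**Proposition 4.2.** *Let $\kappa\le4$. There are $t_0<T$ and $C$ such that, for $t_0\le\tau\le t<T$ and $i\in L$,*

$$v_i(t)\ge\tfrac12v_i(\tau)\,y(t,\tau),\qquad \rho(t)\le C\rho(\tau)\,y(t,\tau)^2. \tag{3}$$

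*Proof.* By Lemma 3.3, $v_i'=\sum_{j\in L}w_{ij}v_j+O(1)$. So $(v_i,u_{iL})$ solves (2) with $g=g_{iL}\ge V_L$ and bounded forcing. Ties within $L$ increase near $T$, so they are bounded below. Variation of constants and Lemma 3.2(1) give

$$v_i(t)\ge F_{g_{iL}}(t,\tau)\,(v_i(\tau)-C).$$

This proves the first inequality when $t_0$ is close to $T$.

For the second, let $(\zeta,z)$ solve $\zeta'=z\cdot V_L$, $z'=\zeta V_L$, with $z(\tau)=(1,\dots,1)$ and $\zeta(\tau)=|z(\tau)|$. Then $z>0$ and $\zeta=|z|\le Cy(t,\tau)$. Put $a(t)=A\rho(\tau)e^{A(t-\tau)}$, where $A$ is a large constant independent of $\tau$. We claim that

$$v_i<a\zeta z_i,\qquad w_{ij}<2az_iz_j\qquad(i,j\in L). \tag{4}$$

These inequalities hold at time $\tau$, because $|w_{ij}|\le C\rho$ by Lemma 3.1. Consider a first time at which one of them becomes an equality.

It cannot be a tie inequality, since at that time

$$w_{ij}'\le4v_iv_j\le2a\zeta(z_iv_j+z_jv_i)=2a(z_iz_j)'<(2az_iz_j)'.$$

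This is the step that uses $b_{ij}\le4$.

Suppose instead that $v_i=a\zeta z_i$. We have $z\cdot V_L\le a\zeta|z|^2=a\zeta^3$, so $\zeta^2v_i\ge z_i\,(z\cdot V_L)$. Therefore

$$(a\zeta z_i)'=Av_i+az_i\,(z\cdot V_L)+a\zeta^2v_i\ \ge\ A+2az_i\,(z\cdot V_L).$$

On the other hand, $v_i'\le2az_i\,(z\cdot V_L)+C$. For $A>C$ this is again impossible.

So (4) persists, and $\rho\le a\zeta^2\le C\rho(\tau)y(t,\tau)^2$. ∎

**Proposition 4.3.** *Let $\kappa\le4$. The initial values with $T<\infty$ and $Q\neq\emptyset$ are nowhere dense. For symmetric rates, this also holds within the initial values with symmetric $W(0)$.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* If $T=\infty$, apply Lemma 3.3. Otherwise take $\tau=t_0$ in (3). For $i,j\in L$ we get $w_{ij}'\ge v_iv_j\ge c\rho$, and $\int^T\rho=\infty$. Hence $w_{ij}\to+\infty$. Undoing the switching gives case 1.

For an opinion-dominated initial value, $|v_i|\ge\sqrt{c_i}>0$, so every agent is extreme by Lemma 3.3. The remaining statements are Proposition 4.3. ∎

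## 5 Analysis of the Evolution above the Threshold

All initial values in this section are opinion-dominated and have positive opinions. Hence the opinions stay positive, every tie increases, $T<\infty$, and every opinion tends to $+\infty$.

### 5.1 One Fast Tie

**Theorem 5.1.** *Let $\kappa>4$ and $n\ge3$. Let $b_{11}=\kappa$ and let all other rates be $1$. Prescribe a sign for each pair of distinct agents in $\{2,\dots,n\}$. There is a nonempty open set of opinion-dominated initial values, including some with symmetric $W(0)$, for which the following holds on all of $[0,T)$: the ties involving agent 1 are positive, and the ties of the other pairs have the prescribed signs and stay bounded away from zero.*

Prescribing one negative sign gives a triangle that is never balanced.

*Proof.* Take $1/(2n)<|w_{ij}(0)|<1/n$, with the prescribed signs and with all other entries positive. Take $1<v_i(0)<2$ for $i\ge2$, and $v_1(0)>A$ with $A$ large. Put

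$$\Sigma=\sum_{i\ge2}v_i,\qquad \sigma=\int_0^tv_1,\qquad E=\int_0^t\Sigma.$$

Agent 1 has positive ties, so comparison with (2) for the scalar input $g_{11}$ gives $v_1\ge A\cosh(\sqrt\kappa\,\sigma)$. For $i\ge2$ we have $v_i'\le v_i|V|\le v_i(v_1+\Sigma)$. So $\Sigma\le2ne^{1+\sigma}$ while $E\le1$. Since $dt=d\sigma/v_1$, during this time

$$E\le\frac{4en}{A(\sqrt\kappa-1)},\qquad \int_0^t\Sigma^2\le\frac{8e^2n^2}{A(\sqrt\kappa-2)}.$$

For large $A$ the first bound is below $1$, so both bounds hold up to $T$. Increase $A$ until the second is below $1/(4n)$. Then no tie among agents $2,\dots,n$ changes by more than $1/(4n)$. ∎

### 5.2 Undecidability of Structural Balance

A *two-counter machine* has finitely many states and counters $n_1,n_2\ge0$. A non-halting state $p$ tests a counter $a(p)\in\{1,2\}$. The machine moves to state $p^0$ if this counter is zero, and to $p^+$ otherwise. It then adds $d_1(p),d_2(p)\in\{-1,0,1\}$ to the counters, never decrementing a zero.

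By Minsky's theorem [7], there is such a machine $\mathcal M$ for which it is undecidable, given $N$, whether $\mathcal M$ halts from its initial state $p_0$ with counters $(N,0)$.

**Theorem 5.2.** *For every $\kappa>4$ there are an integer $n$, rational rates $b_{ij}\in[1,\kappa]$ (not symmetric), and a computable sequence of open rational boxes $U_N$ of opinion-dominated initial values, with the following properties.*

1. *If $\mathcal M$ halts on $N$, every solution from $U_N$ has all ties positive near $T$.*
2. *Otherwise, every solution from $U_N$ has a triangle with negative product on all of $[0,T)$.*

*In particular, for these rates it is undecidable whether a rational opinion-dominated initial value reaches balance.*

The agents will take turns holding the largest opinion. The counters are stored in the logarithmic gaps between this leader and the other agents.

**The rates.** For each $j\in\mathbb Z_4$ there is a *register* $\mathsf R_j$ and a *class* $j$ of *operators*. The class consists of

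- *instructions* $(p,a)_j$, for each state $p$ and $a\in\{0,1,2\}$;
- *movers* $[a,d]_j$, for $a\in\{1,2\}$ and $d\in\{-1,0,1\}$.

These are the *machine agents*. There are also two *observers* $o,o'$.

Let $\Gamma=1000$. For machine agents $i,k$, the table defines $D_{ik}$, the speed at which $i$ falls behind while $k$ leads. Unlisted entries are zero, and $D_{kk}=0$.

| Leader $k$ | Nonzero values of $D_{ik}$ |
|---|---|
| $\mathsf R_j$ | $-1$ on class $j+1$; $\ 1$ on class $j$ |
| $[a,d]_j$ | $-1$ on $\mathsf R_j$; $\ \Gamma2^{-d}$ on $\mathsf R_{j-1}$; $\ 1$ on $(p,a)_{j+3-a}$ for all $p$ |
| $(p,\cdot)_j$, non-halting | $-1$ on $\mathsf R_j$; $\ \Gamma$ on $\mathsf R_{j-1}$; $\ 1$ on $[1,d_1(p)]_{j+1}$, $[2,d_2(p)]_{j+2}$ and $(p^+,a(p))_{j+3}$; $\ 7/4$ on $(p^0,0)_{j+3}$; $\ 3$ on all other operators |
| $(p,\cdot)_j$, halting | $1$ on all other machine agents |

Fix rationals $\beta>2$ and $0<\varepsilon\le1/(2\Gamma)$ with $\beta+\varepsilon\le\sqrt\kappa$. Put $\beta_k=3/2$ for halting instructions and $\beta_k=\beta$ for the other machine agents. Define

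$$\sqrt{b_{ik}}=\beta_k-\varepsilon D_{ik}. \tag{5}$$

All rates in the row or column of an observer equal $1$. We extend (5) to observers $i$ by setting $D_{ik}=(\beta_k-1)/\varepsilon\ge1$. Every rate lies in $[1,\kappa]$.

**One reign.** Let $s=\int_0^t|V|$, which tends to infinity as $t\to T$. Given a constant $H$, say that a machine agent $k$ *leads* if the *gaps* $G_i=\log(v_k/v_i)$ are at least $H$ for all $i\ne k$.

**Proposition 5.3.** *There are constants $H,\Theta_*>0$, depending only on the rates, with the following properties. Suppose that $k$ leads with gaps $G_i$, and that all ties are positive except possibly those between $o$ and $o'$.*

1. *Let $l$ be a machine agent with $D_{lk}=-1$ and $D_{kl}>0$, and put $\tau=G_l$. Suppose that for some $\Theta\ge\Theta_*$,*
$$\Theta\le\tau\le\Theta^2,\qquad G_i+D_{ik}\tau\ge\Theta\quad(i\ne k,l).$$
*Then at a later time $l$ leads, with gaps $G_i+D_{ik}\tau+O(1)$. Until then $\log|V|-\beta_ks$ varies by $O(1)$, and in total $s$ increases by at least $\tau/2$. The implied constants depend only on the rates.*
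2. *If $k$ is a halting instruction, then $\log|V|-3s/2$, $\log v_o-s$ and $\log v_{o'}-s$ stay bounded up to $T$.*

The proof is in Appendix C. We call the period in part 1 a *reign of length $\tau$*.

*Proof of Theorem 5.2.* Let $K$ be a large integer, independent of $N$. Let $h$ be an integer with $(h-1)\log2\ge H$. The box $U_N$ requires $2^{e_i}<v_i(0)<2^{e_i+1}$, where

- $e_i=K4^N$ for $(p_0,0)_0$;
- $e_i=K4^N-K2^N$ for $\mathsf R_1$;
- $e_i=0$ for $\mathsf R_0$, $\mathsf R_2$ and the observers;
- $e_i=K4^N-h$ for all other agents.

The two ties between the observers start in $(-1/n,-1/(2n))$. All other ties start in $(0,1/n)$.

*The invariant.* Put $\lambda_r=\Gamma^rK4^N\log2$. Suppose that after $r$ steps $\mathcal M$ is in configuration $(p,n_1,n_2)$, and let $j=-r \bmod 4$. We claim that after $6r$ reigns:

- an instruction $(p,\cdot)_j$ leads, and every operator has gap at most $\lambda_r/100$;
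- $\mathsf R_{j-1}$ has gap $O(1)$;
- $\mathsf R_j,\mathsf R_{j+1},\mathsf R_{j+2}$ have gaps $\lambda_r,\ 2^{-n_1}\lambda_r,\ 2^{-n_2}\lambda_r$, each with relative error at most $1/100$.

This holds for $r=0$. Suppose it holds for $r$ and that $p$ is non-halting. We apply Proposition 5.3 six times, with $\Theta=2^{-N-r}\lambda_r/10$.

| Reign | Leader | Next leader | Approximate length |
|---|---|---|---|
| 1 | $(p,\cdot)_j$ | $\mathsf R_j$ | $\lambda_r$ |
| 2 | $\mathsf R_j$ | $[1,d_1(p)]_{j+1}$ | $\lambda_r$ |
| 3 | $[1,d_1(p)]_{j+1}$ | $\mathsf R_{j+1}$ | $2^{-n_1}\lambda_r$ |
| 4 | $\mathsf R_{j+1}$ | $[2,d_2(p)]_{j+2}$ | $\lambda_r$ |
| 5 | $[2,d_2(p)]_{j+2}$ | $\mathsf R_{j+2}$ | $2^{-n_2}\lambda_r$ |
| 6 | $\mathsf R_{j+2}$ | an instruction of class $j+3$ | $\min(1+2^{-n_{a(p)}},\,7/4)\,\lambda_r$ |

A register passes the lead to the member of the next class with the smallest gap. We list these gaps in units of $\lambda_r$, with errors at most $0.06$.

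In reigns 2 and 4, the indicated mover has gap $1$ and its classmates have gap $3$. In reign 6, the instruction $(p^+,a(p))_{j+3}$ has gap $1+2^{-n_{a(p)}}$, the instruction $(p^0,0)_{j+3}$ has gap $7/4$, and their classmates have gap at least $3$. So $p^0$ is selected if $n_{a(p)}=0$, and $p^+$ is selected otherwise. The margin always exceeds $\lambda_r/10\ge\Theta$.

The other hypotheses of Proposition 5.3 hold as well. Since $n_1,n_2\le N+r$, all six lengths lie between $\Theta$ and $2\lambda_r$, and $2\lambda_r\le\Theta^2$ for large $K$. A register holding a value has gap greater than $9\Theta$. Reign 1 pushes back every operator other than the leader. Every reign pushes back the observers and the previous leader at speed at least $1$.

After the six reigns, every operator has gap at most $7\lambda_r\le\lambda_{r+1}/100$, and $\mathsf R_{j+2}$ has gap $O(1)$. Reigns 1, 3 and 5 have moved the three stored values to $\mathsf R_{j-1},\mathsf R_j,\mathsf R_{j+1}$. They have multiplied these values by $\Gamma$, $\Gamma2^{-d_1(p)}$ and $\Gamma2^{-d_2(p)}$, with additive errors $O(1)$. The relative errors accumulated over all rounds are therefore at most

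$$\sum_{r\ge0}O(2^{N+r}/\lambda_r)=O(1/K).$$

For large $K$ this proves the invariant.

*If $\mathcal M$ does not halt,* the reigns exhaust $[0,T)$, because $s\to\infty$ along them. Each has $\beta_k=\beta$ and increases $s$ by at least $cK$. Put $\beta'=(2+\beta)/2>2$. For large $K$ the $O(1)$ losses are absorbed, and $|V|\ge c|V(0)|e^{\beta's}$.

Each observer satisfies $v_o'\le v_o|V|$, so $v_o\le2e^s$. Hence

$$\int_0^Tv_ov_{o'}\,dt\le\int_0^\infty\frac{4e^{2s}}{|V|}\,ds\le\frac C{|V(0)|}<\frac1{2n}.$$

The ties between the observers stay negative. With any machine agent they form a triangle of negative product.

*If $\mathcal M$ halts,* a halting instruction eventually leads. By Proposition 5.3(2),

$$\int^Tv_ov_{o'}\,dt\ge c\int^\infty e^{s/2}\,ds=\infty.$$

So the only negative ties become positive. ∎

### 5.3 Normalized Opinions and Directed Graphs

On a directed graph, the equal-rate rule is $v_i'=\sum_{j:\,i\to j}w_{ij}v_j$, with $w_{ij}'=v_iv_j$ on each arc. Balance then refers to directed triangles.

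**Corollary 5.4.**

1. *For every $\kappa>1$ there are an integer $n$, rates in $[1,\kappa]$ (not symmetric), and a nonempty open set of opinion-dominated initial values on which $V/|V|$ has no limit as $t\to T$.*
2. *There is a fixed directed graph, with loops allowed, on which it is undecidable whether the equal-rate rule reaches balance from a rational initial value.*

*Proof.* (1) Delete the observers. Give all $\beta_k$ one value in $(1,\sqrt\kappa)$, and take $\varepsilon$ small. The proofs of Proposition 5.3(1) and of the invariant are unchanged. On a non-halting input, $\mathsf R_0$ and $\mathsf R_1$ both lead at times arbitrarily close to $T$, so $V/|V|$ has no limit.

(2) Take the rates of Theorem 5.2 and a positive integer $m$ for which every $m^2b_{ij}$ is an integer. Replace each agent by $\max_{i,j}m^2b_{ij}$ copies. Give every copy of $i$ arcs to the first $m^2b_{ij}$ copies of $j$.

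If $(V,W)$ solves (1), then the opinions $v_i/m$ and ties $w_{ij}/(m^2b_{ij})$ solve the equal-rate rule on this graph. In the halting case all ties become positive. Otherwise the first copies carry a triangle of negative product at all times. ∎

## 6 Conclusion and Future Work

The balance dichotomy of Wang, Luo and Gao tolerates adaptation rates that differ by a factor of 4, and by no larger factor. Convergence of the normalized opinions has no such margin once the rates may be asymmetric.

Two questions remain. We proved that the exceptional set in Theorem 4.1 is nowhere dense, but not that it has Lebesgue measure zero. Also, Theorem 5.1 uses symmetric rates and Theorem 5.2 does not, so decidability for symmetric rates above the threshold is open.

## Appendix A: Model

*Proof of Lemma 3.2.* (1) The Picard series shows that $\Lambda_g$ is nonnegative and monotone in $g$, and that $F_g\ge1$. The propagator preserves $x^2-|u|^2$, and therefore so does its transpose. Hence the rest of its first row, and the rest of its first column, have squared norm $F_g^2-1$. The product inequalities follow from $\Lambda_g(t,\tau)=\Lambda_g(t,\sigma)\Lambda_g(\sigma,\tau)$.

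(2) The generator has operator norm $|g|$, which gives the upper bound. Along the first column, $p=x+\sum_ju_j$ satisfies $x\ge\gamma p$ and $p'\ge x\sum_jg_j\ge\gamma|g|p$. This gives the lower bound.

(3) $F_{\theta g}$ is a power series in $\theta$ with nonnegative coefficients. So $\phi(r)=\log F_{e^rg}$ is convex. For $r_0=\log(\gamma/2)<0$, part 2 gives $\phi(0)-\phi(r_0)\ge\gamma I/2+\log\gamma$. By convexity,

$$\phi(\log\theta)-\phi(0)\ge\frac{\log\theta}{|r_0|}\,(\phi(0)-\phi(r_0)).$$

(4) The conserved quantity $|u|^2-x^2$ lies in $[0,|Z(\tau)|^2]$. Thus $|x|\le|u|$ throughout, and $|u|\le|Z(\tau)|$ at $\tau$ and at every zero of $x$. Between consecutive such times each $u_j$ is monotone. So $|u_j|\le|Z(\tau)|$ on $[\tau,t]$. ∎

*Proof of Lemma 3.3.* Suppose $\int_0^T|V|^2<\infty$. Then $W$ is bounded by Cauchy–Schwarz, and $V$ is bounded by Lemma 3.1. So $T=\infty$ and $V'$ is bounded. It follows that $V\to0$, and then $V'=WV\to0$.

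Otherwise some $i$ has $\int_0^Tv_i^2=\infty$. Every such $i$ has $w_{ii}\to\infty$ and is extreme. The inequality $w_{ii}'\ge w_{ii}^2+b_{ii}c_i$ forces $T<\infty$.

Moderate opinions are square integrable, so the ties within $Q$ are bounded. Fix $k\in Q$ and a time $t_0$ after which the extreme opinions keep their signs. There is $A>0$ such that $|v_k|\le A$ at $t_0$ and at times arbitrarily near $T$. At all such times $|u_k|^2\le A^2-c_k$. Between them $v_k$ keeps its sign, so $u_{kj}$ is monotone for $j\in L$. Hence $u_k$ is bounded. By Lemma 3.1, so are $v_k$ and every $w_{jk}$.

The norm of $(v_i,u_i)$ has logarithmic derivative at most $\sqrt\kappa\,|V|$. So $\int_0^T|V|=\infty$, and hence $\int_0^T|V_L|=\infty$.

Finally, suppose $|v_i|$ is bounded away from zero near $T$. Then $V\not\to0$, so $T<\infty$. Choose $j\in L$ with $\int_0^T|v_j|=\infty$. Then $w_{ij}$ is unbounded, so $i\notin Q$. ∎

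## Appendix B: Evolution of Moderate Opinions

We prove Proposition 4.3 by giving a moderate agent a small push at a late time. The push must be small enough to come from a nearby initial value. It must also be large enough that the response of the extreme agents cannot cancel it.

### B.1 Reduction to a Uniform Bound

Let $\mathcal E_i$ be the set of initial values for which $i$ is extreme. On $\mathcal E_i$, Proposition 4.2 and Lemma 3.3 give $w_{ii}\to\infty$, so $w_{ii}>2\sqrt{|c_i|}$ at some time. Conversely, this inequality keeps $v_i^2\ge c_i+w_{ii}^2/4$ away from zero afterwards, which makes $i$ extreme. So $\mathcal E_i$ is open.

The exceptional set $\bigcup_i\mathcal E_i\setminus\bigcap_i\mathcal E_i$ is thus locally closed. It suffices to show that it has empty interior.

Suppose not. Near an interior point with $|L|$ maximal, the sets $L$ and $Q\ne\emptyset$ are constant. For each integer $K$, the condition $\sup_t|V_Q|\le K$ is closed. By Baire's theorem and Lemma 3.1, there is a nonempty bounded open set $U$ of initial values on which

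$$q=(v_l,u_l)_{l\in Q}$$

is bounded, uniformly in time and in the initial value.

Fix a reference solution from $U$, and switch signs as in Section 4. Choose $t_0$ close to $T$, so that (3) holds and $w_{ij}>4+2\sqrt{|c_i|}$ for $i,j\in L$ and $t\ge t_0$. Put

$$m=\min_{i\in L}v_i,\qquad s=\int_{t_0}^t\rho,\qquad R_i=\sum_{j\in L}\frac{w_{ij}v_j}{v_i}\quad(i\in L).$$

Then $0<R_i\le C\rho$ and $v_i'/v_i=R_i+O(1)$. Constants below may depend on $U$ and on the reference solution, but not on the times $t_1,t_*$ introduced later.

### B.2 Growth of the Smallest Extreme Opinion

Differentiation gives

$$R_i'=\sum_{j\in L}b_{ij}v_j^2+\sum_{j\in L}\frac{w_{ij}v_j}{v_i}\,(R_j-R_i+O(1)).$$

So $R=\min_iR_i$ satisfies $R'\ge\rho^2-C\rho\ge0.99\rho^2$ almost everywhere, if $t_0$ is close enough to $T$. By (3), $\rho\le Cm^2$. Cauchy–Schwarz now gives

$$0.99s^2\le\int_{t_0}^tR\ \int_{t_0}^t\frac{R'}R\le(\log m+C)(\log\rho+C)\le2(\log m+C)^2.$$

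Since $0.99/2>0.7^2$, we obtain

$$m\ge ce^{0.7s}. \tag{6}$$

### B.3 The Perturbation and Its Past

Fix $k\in Q$. Let $t_1$ be close to $T$, and put $s_1=s(t_1)$ and $\eta=e^{-4s_1/3}$. Let $Z^0(t)$ be the first column of $\Lambda_{g_{kL}}(t,t_0)$, scaled so that its first entry at $t_1$ is $\eta$. Then $Z^0\ge0$ and $|Z^0|\le2\eta$ on $[t_0,t_1]$.

At time $t_1$, add $Z^0(t_1)$ to $(v_k,u_{kL})$. For each $j\in L$, adjust $w_{jk}$ to preserve $w_{jk}/b_{jk}-w_{kj}/b_{kj}$, and then adjust $v_j>0$ to preserve $c_j$. Leave all other variables unchanged. For symmetric rates, this operation preserves symmetry of $W$.

Mark the perturbed solution by tildes, and its difference from the reference solution by $\delta$. Put $\Delta=|\delta q|$ and $X=(\delta w_{ij}/b_{ij})_{i,j\in L}$. The matrix $X$ is symmetric, and $X(t_1)=0$. While $\tilde q$ is bounded, Lemma 3.1 and (1) give

$$\tilde v_i^2-v_i^2=\sum_{j\in L}(\tilde w_{ij}+w_{ij})X_{ij}+O(\Delta)\qquad(i\in L), \tag{7}$$

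$$\delta q'=\mathcal A\,\delta q+O(f),\qquad f=|\delta V_L|+\Delta. \tag{8}$$

Here $\mathcal A$ acts on each block $(v_l,u_{lL})$ as the generator of (2) with $g=g_{lL}$, and is zero on the other coordinates. Its operator norm is at most $2\rho$.

Run backwards from $t_1$ towards $t_0$, as long as $|X|,\Delta\le1$. By the choice of $t_0$, the perturbed opinions and ties within $L$ stay positive. Write $X_i$ for row $i$ of $X$. By (7),

$$\delta v_i=P_i\cdot X_i+O(\Delta/m),\qquad P_i=\frac{\tilde w_{iL}+w_{iL}}{\tilde v_i+v_i}\ge0,\qquad |P_i|\le2+C/m.$$

Let $\bar V=(\tilde V_L+V_L)/2$. Then $\bar V\ge0$, $|\bar V|\le\rho+C$, and $X'=\delta V_L\bar V^T+\bar V\,\delta V_L^T$.

For any vectors, $2(a\cdot x)(b\cdot x)\ge(a\cdot b-|a||b|)|x|^2$. Since $P_i\cdot\bar V\ge0$ and $m\le\rho$, it follows that

$$\tfrac12(|X|^2)'=2\sum_i\delta v_i\,(\bar V\cdot X_i)\ge-(2+C/m)\rho|X|^2-C\rho\Delta|X|/m.$$

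Extend $Z^0$ by zeros to a solution of $q'=\mathcal Aq$, and put $N=|X|+|\delta q-Z^0|$. Then $N(t_1)=0$ and $\Delta\le N+2\eta$. Combining the last display with (6) and (8) gives

$$-\frac{dN}{ds}\le(2+Ce^{-0.7s})N+C\eta e^{-0.7s}.$$

By Gronwall's inequality, $N\le C\eta e^{1.3s_1}$. This tends to zero as $t_1\to T$.

So the perturbed solution exists back to $t_0$, where it converges to the reference solution. For $t_1$ close to $T$ it therefore starts in $U$. In particular, $\Delta\le C$ for as long as both solutions exist.

### B.4 The Future of the Perturbation

Put $Y(t)=y(t,t_1)$ and $\epsilon=m(t_1)^{-2}\le Ce^{-1.4s_1}$. The function $Y$ increases to infinity. Define $t_2<T$ by $Y(t_2)=e^{1.35s_1}$. Let $\xi(t)$ be the maximum of $|X_{ij}|/(v_iv_j)$ over $i,j\in L$ and over times in $[t_1,t]$.

Call $t_*\in[t_1,t_2]$ *admissible* if the perturbed solution exists on $[t_1,t_*]$ and $\rho\xi\le1$ there. Fix an admissible $t_*$, and put

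$$Y_*=Y(t_*),\qquad M=\max_{[t_1,t_*]}\frac\Delta Y,\qquad J=\int_{t_1}^{t_*}\frac fY\,dt.$$

All $o(\cdot)$ terms refer to $t_1\to T$ and are uniform in $t_*$.

*The response of the extreme agents is small.* The opinions $\tilde v_i$, $i\in L$, stay positive because $\tilde w_{ii}$ increases. By (7),

$$|\tilde v_i^2/v_i^2-1|\le2R_i\xi+C(\rho^2\xi^2+\Delta/m^2).$$

Since $|\sqrt{1+x}-1|\le|x|/2+x^2$ for $x\ge-1$, we obtain

$$|\delta v_i|/v_i\le R_i\xi+C(\rho^2\xi^2+\Delta/m^2). \tag{9}$$

Moreover,

$$\Big(\frac{X_{ij}}{v_iv_j}\Big)'=\frac{\tilde v_i\tilde v_j}{v_iv_j}-1-(R_i+R_j+O(1))\frac{X_{ij}}{v_iv_j}.$$

For a pair attaining the maximum $\xi$, the last term cancels the contribution $(R_i+R_j)\xi$ from (9). So, almost everywhere,

$$\xi'\le C(1+\rho^2\xi)\xi+C\Delta/m^2.$$

Here $\int_{t_1}^t\rho^2\xi\le\xi(t)\sum_{i\in L}w_{ii}(t)\le C\xi(t)\rho(t)\le C$. Gronwall's inequality gives $\xi(t)\le C\int_{t_1}^t\Delta/m^2$.

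By (3), $m\ge m(t_1)Y/2$, so $\Delta/m^2\le CM\epsilon$. Also $\rho\ge\rho(t_1)Y/2$, so Lemma 3.2(2) gives $T-t_1=\int_{s_1}^\infty ds/\rho\le C/\rho(t_1)$. Hence $\xi\le CM\epsilon/\rho(t_1)$. The upper bound in (3), together with (9), now yields

$$\rho\xi\le CM\epsilon Y^2,\qquad |\delta V_L|\le CM\epsilon\rho Y^2. \tag{10}$$

By Lemma 3.2, $\int_{t_1}^{t_*}\rho Y\,dt\le Y_*\int_{t_1}^{t_*}\rho(t)/y(t_*,t)\,dt\le CY_*$. Therefore

$$J\le CM(\epsilon Y_*+T-t_1)=o(M). \tag{11}$$

*Boundedness limits the size of the push.* Fix $l\in Q$. Put $Z=\delta(v_l,u_{lL})$, $\Lambda=\Lambda_{g_{lL}}$ and $F(t)=F_{g_{lL}}(t,t_1)$. Let $Z^+(t)$ be the first column of $\Lambda(t,t_1)$, so that $|Z^+|\le\sqrt2F$.

For a vector $\phi$ at time $\tau$, let $\ell_\tau(\phi)$ be the first entry of $\Lambda(t_*,\tau)\phi$, divided by $F(t_*)$. By Lemma 3.2(1), $|\ell_\tau(\phi)|\le C|\phi|/F(\tau)$. The solution of (2) through $\phi-\ell_\tau(\phi)Z^+(\tau)$ has first entry zero at $t_*$. By Lemma 3.2(4), it is $O(|\phi|)$ on $[\tau,t_*]$.

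Apply this splitting to $Z(t_1)$ and to the forcing in (8). With $\alpha(t)=\ell_t(Z(t))$, variation of constants gives

$$Z(t)=\alpha(t)Z^+(t)+O\Big(\eta+\int_{t_1}^tf\Big),\qquad |\alpha'|\le\frac{Cf}F,\qquad |\alpha(t_*)|\le\frac C{F(t_*)}.$$

The last bound uses $\Delta\le C$. For $\tau\ge t$ we have $F(t)/F(\tau)\le1/y(\tau,t)\le2Y(t)/Y(\tau)$. Integrating $\alpha'$ backwards from $t_*$ therefore gives

$$|\alpha(t)|F(t)\le CY(t)\,(1/Y_*+J). \tag{12}$$

The coordinates of $\delta q$ outside these blocks are $O(\int_{t_1}^tf)$, and $\int_{t_1}^tf\le Y(t)J$. Thus $M\le C(\eta+1/Y_*+J)$.

For $l=k$, the vector $Z(t_1)$ is nonnegative with first entry $\eta$, so $\alpha(t_1)\ge\eta$. By (12), $\eta\le C(1/Y_*+J)$. Hence $M\le C(1/Y_*+J)$. Using (11) and $\Delta(t_1)\ge\eta$, we conclude that

$$\eta\le M\le C/Y_*. \tag{13}$$

*The contradiction.* By (10) and (13), $\rho\xi\le C\epsilon Y_*=o(1)$ on $[t_1,t_*]$. So the admissible times are open in $[t_1,t_2]$. They are also closed, since $\rho\xi\le1$ and $\Delta\le C$ keep the perturbed solution bounded before time $t_2$. As $t_1$ is admissible, so is $t_2$.

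Now (13) reads $e^{-4s_1/3}\le Ce^{-1.35s_1}$. This is false for large $s_1$, which proves Proposition 4.3. ∎

## Appendix C: Analysis of One Reign

We prove Proposition 5.3. The constants are chosen in the order $H$, $S$, $\Theta_*$. Since $|u_i|<v_i$, we always have $|d\log v_i/ds|\le\sqrt\kappa$.

*While $k$ dominates.* Measure $\sigma=\int v_k$ and $E=\int\sum_{j\ne k}v_j$ from the starting time. The quantity $x_i=v_i+u_{ik}$ lies in $[v_i,2v_i]$ and satisfies

$$x_i'=\sqrt{b_{ik}}\,v_kx_i+\sum_{j\ne k}w_{ij}v_j.$$

So, while $E\le1$, the increase of $\log v_i$ differs from $\sqrt{b_{ik}}\,\sigma$ by at most $\log2+\sqrt\kappa$. By (5), $\log(v_k/v_i)$ is then within $C_0=2\log2+2\sqrt\kappa$ of $G_i+\varepsilon D_{ik}\sigma$. Consequently

$$E\le e^{C_0}\sum_{i\ne k}\int_0^\sigma e^{-G_i-\varepsilon D_{ik}r}\,dr. \tag{14}$$

In part 2, every $D_{ik}$ with $i\ne k$ is at least $1$, so each integral is at most $e^{-H}/\varepsilon$. For large $H$ this keeps $E<1$ up to $T$. Then $s-\sigma$ and $\log|V|-\log v_k$ are bounded, and part 2 follows.

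In part 1, restrict to $\varepsilon\sigma\le\tau-H$. On this range $G_i+\varepsilon D_{ik}\sigma\ge H$ for all $i\ne k$. If $D_{ik}\ne0$, then $|D_{ik}|\ge1$, and the corresponding integral in (14) is at most $e^{-H}/\varepsilon$. If $D_{ik}=0$, it is at most $\Theta^2e^{-\Theta}/\varepsilon$. Thus $E<1$ when $H$ and $\Theta_*$ are large.

Since $s\to\infty$ as $t\to T$, there is a time $t_1<T$ at which $\varepsilon\sigma=\tau-H$. Up to $t_1$, the quantity $\log|V|-\beta_ks$ varies by $O(1)$, and $s$ increases by at least $\tau/2$. At $t_1$, $\log(v_k/v_l)$ is within $C_0$ of $H$. For $i\ne k,l$,

$$\log(v_k/v_i)=G_i+D_{ik}\tau+O(1)\ge\Theta-O(1).$$

*Passing the lead.* Follow the solution for $S$ further units of $s$. Each $\log v_i$ changes by at most $\sqrt\kappa S$. So $\int_{t_1}^t\sum_{j\ne k,l}v_j\le1$ on this interval, once $\Theta_*$ is large in terms of $S$.

Let $g=(g_{kk},g_{kl})$. Since $D_{lk}<0<D_{kl}$, equation (5) gives $b_{lk}>b_{kk}$ and $b_{ll}>b_{kl}$. Hence $(g_{lk},g_{ll})\ge\theta g$ for some $\theta>1$ depending only on the rates. All ties of $l$ are positive, so

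$$v_l(t)\ge v_l(t_1)F_{\theta g}(t,t_1).$$

For $k$, variation of constants gives

$$v_k(t)\le2v_k(t_1)F_g(t,t_1)+\sqrt\kappa\int_{t_1}^tF_g(t,r)\,v_k(r)\sum_{j\ne k,l}v_j(r)\,dr.$$

Divide by $F_g(t,t_1)\ge F_g(t,r)F_g(r,t_1)$ and apply Gronwall's inequality. This yields $v_k(t)\le2e^{\sqrt\kappa}v_k(t_1)F_g(t,t_1)$.

Over the whole interval $\int|g|\ge S-1$. By Lemma 3.2(3), $\log(v_l/v_k)$ increases by at least $c(S-1)-C$, with $c,C$ independent of $S$. Choose $S$ so that this exceeds $2H+C_0$, and stop when $\log(v_l/v_k)=H$.

Since $t_1$, both $s$ and every $\log v_i$ have changed by $O(1)$. So for large $\Theta_*$, agent $l$ now leads with the claimed gaps. ∎
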